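\documentclass[fontsize=10pt,abstract=on]{scrartcl}
\usepackage{mathptmx}
\usepackage{amsthm,amssymb,amsmath,enumerate}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\bg}{\mathrm{b}}

\begin{document}

\title{A Short Proof of Global Solvability and Optimality Conditions for the Controlled Two-Dimensional Vlasov-Maxwell System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planar collisionless plasma driven by an external current obeys the two-dimensional relativistic Vlasov-Maxwell system. We give a short, self-contained proof of Weber's theorem that this system has a unique $C^2$ solution on every finite time interval. The initial density is nonnegative and of class $C_c^2$, the initial fields are of class $C_b^3$, and the current is of class $W^{2,1}(0,T;C_b^4)$ with bounded support. The main step is the bound on the momentum support. We obtain it by testing the energy balance with one function, essentially the logarithm of the Lorentzian distance. No moment interpolation and no Strichartz estimate is needed. For compactly supported initial fields we then recover differentiability of the control-to-state operator and, for the problem of tracking a charge density with finitely many coils, existence of a minimizer, first order optimality conditions, and the adjoint equation.
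\end{abstract}

\section{Introduction}
\subsection{The system}
A plasma in which collisions play no role is described by a density $f(t,x,p)\geq0$ on phase space and an electromagnetic field $F=(E,B)(t,x)$. In the planar model, $x,p,E\in\R^2$ and $B$ is a scalar. We write $w^\bot=(-w_2,w_1)$ and
\begin{gather*}
p_0=\sqrt{1+|p|^2},\qquad v=\frac p{p_0},\qquad \rho_f=4\pi\int f\,dp,\qquad j_f=4\pi\int vf\,dp,\\
K_F=E-v^\bot B,\qquad \A F=(\partial_{x_2}B,\,-\partial_{x_1}B,\,\partial_{x_2}E_1-\partial_{x_1}E_2).
\end{gather*}
Given $T>0$ and an external current $U(t,x)\in\R^2$, the controlled Vlasov-Maxwell system on $[0,T]$ is
\begin{equation}\tag{CVM}\label{CVM}
\left.\begin{aligned}
\partial_tf+v\cdot\partial_xf+K_F\cdot\partial_pf&=0,\\
\partial_tF-\A F&=-(j_f+U,0),\\
(f,F)(0)&=(\mathring f,\mathring F).
\end{aligned}\right\}
\end{equation}
Since $\divg_pK_F=0$, we have $\partial_t\rho_f+\divg j_f=0$. Gauss's law therefore holds in the form
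\[
\divg E=\rho_f+\rho_\ext+\rho_\bg,\qquad \rho_\ext=-\int_0^t\divg U\,d\tau,\qquad \rho_\bg=\divg\mathring E-\rho_{\mathring f}.
\]
The static background charge $\rho_\bg$ is neglected in \cite{W}. We keep it, because compactly supported initial fields together with $\rho_\bg=0$ would force $\mathring f=0$.

Weber \cite{W} proved that \eqref{CVM} has a unique classical solution, that this solution is differentiable with respect to $U$, and that an associated control problem has minimizers which satisfy first order conditions. His existence theorem, on which the other results rest, adapts the two papers \cite{GS1,GS2} of Glassey and Schaeffer on the case $U=0$ and refers to them for the central estimates. That theory has two parts.

The first part, which goes back to Glassey and Strauss \cite{GSt}, says that solutions stay regular as long as the momenta stay bounded. It was simplified by the division lemma of Bouchut, Golse, and Pallard \cite{BGP}. The second part bounds the momenta. It uses the energy flux through a family of light cones, interpolation bounds for two moments of $f$ in $L^{3/2}$ and $L^3$, separate estimates of the various parts of the field, and a Gronwall argument for the field; see \cite[Lemmas 8--10]{W}. Luk and Strain \cite{LS} gave another proof for $U=0$ by means of moment bounds and inhomogeneous Strichartz estimates. They also cover unbounded momentum support and improve the growth in time, which we do not attempt. The preprint \cite{OAI} treats the uncontrolled three-dimensional system with finite energy, a class that does not contain the planar solutions. For other control problems for plasmas see \cite{GH,Kn,KW}.

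Our main contribution is a new proof of the second part, given in Section \ref{sec:apriori}. Let $\sigma$ be the Lorentzian distance from the point at which the field is evaluated, and let $P$ bound the momenta. We split the backward cone once, at $\sigma=\eps$. On $\{\sigma>\eps\}$ the whole integrand of the field representation is controlled by the quantity that appears when the energy balance is tested with $\ln_+(\sigma/\eps)$. This region contributes $CP\ln(T/\eps)$. The remaining region carries a factor $\sqrt\eps$, so a crude polynomial bound suffices there. The outcome is the estimate $|F|\leq CP\ln P$ of \cite{GS2}.

The other steps are shortened as well. We truncate the field instead of the momentum, so that all iterates conserve charge. The data need not be smoothed, and the second derivatives of the field are continuous because a convolution of an $L^1$ function with an $L^\infty$ function is continuous. The linearized system is solved by difference quotients, and the Lagrange multipliers are written down explicitly.

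Several ingredients are borrowed, although we prove them here. The field representation is that of \cite{GS1}, derived by a regularized version of the method of \cite{BGP}. The idea of separating the part of the force controlled by the energy flux is from \cite{GS2}, and the logarithmic gradient estimate is from \cite{GSt,GS1}. Our test function amounts to averaging energies on hyperboloids, which are a classical tool \cite{Kl}, and $\eps$ is chosen as in the Brezis-Gallouet inequality \cite{BG}. The $L^2$ estimate, its use for uniqueness and differentiability, the compactness argument for minimizers, and the adjoint system follow \cite{W}.

Section \ref{sec:ex} proves the main result, Theorems \ref{thm:ex} and \ref{thm:uniq}. Sections \ref{sec:S} and \ref{sec:opt} derive the remaining theorems of \cite{W}. One statement needs a correction. The $C_b^2$ bound on the solution depends on the $C_b^3$ norm of the initial fields, and not only on their $C_b^2$ norm as written in \cite[Theorem 12 iv)]{W}; see Remark \ref{rem:loss}. The hypotheses are unchanged, and the control problem, whose data are fixed, is not affected.

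\subsection{Notation and elementary computations}
The index $b$ in $C_b^k$ means that all derivatives up to order $k$ are bounded, and the index $c$ means compact support. For $0<s\leq T$ and $y\in\R^2$ with $|y|<s$ let
\begin{gather*}
\xi=\frac ys,\qquad \eta=\sqrt{1-|\xi|^2},\qquad \sigma=s\eta=\sqrt{s^2-|y|^2},\qquad Y=\frac1{2\pi\sigma},\\
\kappa=1-v\cdot\xi,\qquad a=\frac{\xi-v}\kappa,\qquad \ba=(a,\,\xi^\bot\cdot a)\in\R^3.
\end{gather*}
For $|y|\geq s$ we set $\sigma=Y=0$. Thus $Y$ is the fundamental solution of the wave equation. The identity $2\kappa=|\xi-v|^2+\eta^2+p_0^{-2}$ gives
\begin{equation}\label{kappa}
|\xi-v|^2\leq2\kappa,\qquad \eta^2\leq2\kappa,\qquad \kappa^{-1}\leq2p_0^2,\qquad |a|\leq2p_0.
\end{equation}
For fixed $s$, radial functions on $\{|y|<s\}$ are integrated with $2\pi\sigma\,d\sigma$ over $0<\sigma<s$. Using also $\min\{s,\eps\}\leq\sqrt{s\eps}$, we find for $0<\eps<T$
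\begin{equation}\label{ints}
\int Y\,dy=s,\qquad \int_0^T\!\!\int_{\sigma\leq\eps}\frac Ys\,dy\,ds\leq2\sqrt{T\eps},\qquad \int_0^T\!\!\int_{\sigma>\eps}\frac{dy\,ds}{\sigma^2}\leq2\pi T\ln\frac T\eps.
\end{equation}

A \emph{symbol of order $l$} is a function $b=s^{-l}b^\circ(\xi,p)$ with $b^\circ$ smooth on $\{|\xi|\leq1\}\times\R^2$. For example, $1/\kappa$ and $\ba$ have order $0$. A derivative in $s$ or $y$ raises the order by one, and a derivative in $p$ preserves it. By \eqref{ints},
\begin{equation}\label{symb}
\int|b|Y\,dy\leq C(b,r)\,s^{1-l}\qquad\text{for }|p|\leq r.
\end{equation}
We write $*$ for convolution in space, and
\[
(k\star g)(t,x)=\int_0^t\!\!\int k(s,y)\,g(t-s,x-y)\,dy\,ds.
\]
In both convolutions $p$ is a parameter. The operator $D=\partial_t+v\cdot\partial_x$ acts on kernels as $\partial_s+v\cdot\partial_y$.

\subsection{Maxwell equations}
We use the following textbook facts. The operator $\A$ is skew-adjoint on $L^2(\R^2;\R^3)$. For $\mathring F,j\in C^1$, the symmetric hyperbolic system $\partial_tF-\A F=-(j,0)$, $F(0)=\mathring F$, has exactly one weak solution in $C([0,T];L^2_{\mathrm{loc}})$, and supports propagate with speed at most one. This solution satisfies
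\[
(\partial_t^2-\Delta)F=(-\partial_x\rho-\partial_tj,\ \curl j),\qquad \rho=\divg\mathring E-\int_0^t\divg j\,d\tau,
\]
where $\curl j=\partial_{x_1}j_2-\partial_{x_2}j_1$. Poisson's formula for the wave equation thus gives
\begin{equation}\label{poisson}
\begin{gathered}
F(t)=\partial_t\bigl(Y(t)*\mathring F\bigr)+Y(t)*\A\mathring F+\mathcal M(\rho,j)(t),\\
\mathcal M(\rho,j):=\bigl(-\partial_x(Y\star\rho)-\partial_t(Y\star j),\ \curl(Y\star j)\bigr).
\end{gathered}
\end{equation}

\subsection{Data and control space}\label{sec:data}
Throughout, $0\leq\mathring f\in C_c^2(\R^4)$ and $\mathring F\in C_b^3(\R^2;\R^3)$. We fix $R>0$ and $\mathring P\geq2$ such that $\mathring f=0$ if $|x|\geq R$ or $|p|\geq\mathring P$. For a fixed $L>0$, the controls lie in
\[
V=\bigl\{U\in W^{2,1}(0,T;C_b^4(\R^2;\R^2)) : U(t,x)=0\text{ if }|x|\geq L\bigr\}.
\]
With its natural norm, $V$ is continuously embedded in $C^1([0,T];C_b^4)$.

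\section{Existence results}\label{sec:ex}
\subsection{Representation of the fields}
Choose a smooth $\theta\colon\R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. The kernel $Y_\eps=\theta(\sigma/\eps)Y$ is smooth, vanishes for $s\leq\eps/2$, and is a function of $\sigma$ alone. Since $(\partial_s\sigma,\partial_y\sigma)=(1,-\xi)/\eta$, we have
\begin{equation}\label{div}
\partial_sY_\eps=\frac1\kappa DY_\eps,\qquad \partial_{y_i}Y_\eps=c_iDY_\eps,\qquad c_i:=-\frac{\xi_i}\kappa.
\end{equation}
If $k$ is a symbol times $Y_\eps$ and $g\in C^1$, integration by parts yields
\begin{equation}\label{ibp}
(Dk)\star g=k\star Dg+k(t)*g(0).
\end{equation}

\begin{lemma}\label{lem:div}
Let $b$ be a symbol of order $l$ and $g\in C^1$. Then $b_i=\partial_{y_i}b-D(bc_i)$ is a symbol of order $l+1$, and
\[
(bY_\eps)\star\partial_{x_i}g=(bc_iY_\eps)\star Dg+(b_iY_\eps)\star g+(bc_iY_\eps)(t)*g(0).
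\]
If $l=0$, the same holds with $Y$ in place of $Y_\eps$.
\end{lemma}
\begin{proof}
By \eqref{div}, $\partial_{y_i}(bY_\eps)=D(bc_iY_\eps)+b_iY_\eps$. Now apply \eqref{ibp}. If $l=0$, then \eqref{symb} allows us to let $\eps\to0$ by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:rep}
Let $U\in V$ and $T'\leq T$. Suppose that $K\in C^1$ and $f\in C_c^1([0,T']\times\R^4)$ satisfy $Df=-\divg_p(Kf)$ and $f(0)=\mathring f$. Then the Maxwell field with data $\mathring F$ and current $j_f+U$ is
\begin{equation}\label{rep}
F=F^0+4\pi\int\Bigl[(Y\partial_p\ba)\star(Kf)+\Bigl(\frac{Y\ba}{p_0^2\kappa s}\Bigr)\star f\Bigr]dp.
\end{equation}
Here $F^0$ is a linear function of $(\mathring f,\mathring F,U)$, its $x$-derivatives up to order two are continuous in $(t,x)$, and
\begin{equation}\label{F0}
\|F^0(t)\|_{C_b^k}\leq C(T,\mathring P)\bigl(\|\mathring f\|_{C_b^k}+\|\mathring F\|_{C_b^{k+1}}+\|U\|_V\bigr),\qquad k=0,1,2.
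\end{equation}
\end{lemma}
\begin{proof}
Charge is conserved, so \eqref{poisson} holds with $\rho=\rho_f+\rho_\ext+\rho_\bg$. We have
\[
\mathcal M(\rho_f,j_f)=4\pi\int\Lambda(Y\star f)\,dp,\qquad \Lambda=(-\partial_x-v\partial_t,\ v_2\partial_{x_1}-v_1\partial_{x_2}).
\]
Write $\ba=(y-sv,\,-y^\bot\cdot v)/(s-v\cdot y)$. The operator $D$ annihilates the numerator and maps the denominator to $p_0^{-2}$. With \eqref{div} we get
\[
\Lambda Y_\eps=\ba\,DY_\eps=D(\ba Y_\eps)+\frac{Y_\eps\ba}{p_0^2\kappa s}.
\]
Insert this into $\Lambda(Y_\eps\star f)=(\Lambda Y_\eps)\star f$, use \eqref{ibp} and the equation for $f$, and integrate by parts in $p$. Letting $\eps\to0$ in the sense of distributions gives \eqref{rep} with
\[
F^0=\partial_t\bigl(Y(t)*\mathring F\bigr)+Y(t)*\A\mathring F+\mathcal M(\rho_\ext+\rho_\bg,U)+4\pi\int(\ba Y)(t)*\mathring f\,dp.
\]
In the terms containing $U$ and $\rho_\ext$, let all derivatives fall on these functions, noting that $\partial_t(Y\star U)=Y\star\partial_tU+Y(t)*U(0)$. In the term $Y\star\partial_x\rho_\bg$, remove the derivative by Lemma \ref{lem:div} with $b=1$ and $p=0$, for which $D\rho_\bg=0$. The assertions about $F^0$ can then be read off from the formula
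\[
\bigl((bY)(s)*g\bigr)(x)=\frac{s^{1-l}}{2\pi}\int_{|\xi|<1}b^\circ(\xi,p)\,g(x-s\xi)\,\frac{d\xi}\eta.\qedhere
\]
\end{proof}

\subsection{A-priori bounds on the momentum support}\label{sec:apriori}
Let $\|U\|_V\leq m$, and let $(f,F)\in C_b^1$ solve \eqref{CVM} on $[0,T']$ for some $T'\leq T$. In this subsection, $C$ depends only on $T$, $\mathring P$, $\|\mathring f\|_\infty$, $\|\mathring F\|_{C_b^1}$, and $m$. Put
\[
M(t)=2+\sup_{\tau\leq t}\|F(\tau)\|_\infty,\qquad P(t)=\mathring P+\int_0^tM(\tau)\,d\tau.
\]
Then $P\leq CM$. Along characteristics, $f$ is constant and $|p|$ grows at rate at most $|E|$. Hence $0\leq f\leq C$, the support of $f$ is compact, and $f(\tau,x,p)=0$ if $\tau\leq t$ and $|p|\geq P(t)$.

Fix $(t,x)$. Below, double integrals extend over $0<s<t$, $|y|<s$, and the solution and the control are evaluated at $(t-s,x-y)$. We set
\[
G=E-\xi^\bot B,\qquad q=|G|^2+\eta^2B^2.
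\]

\subsubsection{The energy estimate}
\begin{lemma}\label{lem:energy}
For $0<\eps<T$,
\[
\iint_{\sigma>\eps}\frac{sq}{\sigma^2}\,dy\,ds\leq C\ln\frac T\eps.
\]
\end{lemma}
\begin{proof}
Multiply the Vlasov equation by $4\pi p_0$, integrate in $p$, and add the Maxwell equations multiplied by $F$. This gives $\partial_te+\divg\Pi=-E\cdot U$, where
\[
e=\tfrac12|F|^2+4\pi\int p_0f\,dp,\qquad \Pi=-BE^\bot+4\pi\int pf\,dp.
\]
Completing the square, we see that
\[
e-\xi\cdot\Pi=\tfrac12q+4\pi\int p_0\kappa f\,dp\geq\tfrac12q.
\]
We test the energy balance with the Lipschitz function
\[
\phi(s,y)=\exp(s)\,\ln_+\frac\sigma\eps,
\]
which vanishes for $\sigma\leq\eps$. Since $\partial_{s,y}\ln\sigma=s\sigma^{-2}(1,-\xi)$, the result is
\[
\iint\phi e+\iint_{\sigma>\eps}\exp(s)\frac s{\sigma^2}(e-\xi\cdot\Pi)=\int_{|y|<t}\phi(t,y)\,e(0,x-y)\,dy-\iint\phi\,E\cdot U.
\]
Now use $-E\cdot U\leq e+\frac12|U|^2$ and cancel $\iint\phi e$. The claim follows because $e(0)$ and $U$ are bounded and $0\leq\phi\leq C\ln(T/\eps)$.
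\end{proof}

\subsubsection{The estimate on the fields}
Formula \eqref{rep} reads
\begin{equation}\label{rep2}
F(t,x)=F^0(t,x)+4\pi\iint Y\!\int If\,dp\,dy\,ds,\qquad I=(K_F\cdot\partial_p)\ba+\frac{\ba}{p_0^2\kappa s}.
\end{equation}

\begin{lemma}\label{lem:kernel}
We have $\displaystyle|I|\leq\frac C{p_0}\Bigl(\frac{|G|+1/s}{\kappa}+|B|\Bigr)$.
\end{lemma}
\begin{proof}
It suffices to consider $a$ in place of $\ba$. By \eqref{kappa}, the second term of $I$ is then at most $2/(p_0\kappa s)$. Differentiating $a=(p_0\xi-p)/(p_0-p\cdot\xi)$ in a direction $w\in\R^2$ gives
\[
p_0\kappa\,(w\cdot\partial_p)a=(v\cdot w)\xi-w+\frac{w\cdot(\xi-v)}\kappa(\xi-v).
\]
We decompose $K_F=G+B(\xi-v)^\bot$. For $w=G$ the right-hand side has modulus at most $4|G|$ by \eqref{kappa}. For $w=(\xi-v)^\bot$ it equals
\[
(v\cdot\xi^\bot)\xi-\xi^\bot+v^\bot=\eta^2v^\bot-\kappa\,\xi^\bot,
\]
because $|\xi|^2v^\bot=(v\cdot\xi)\xi^\bot-(v\cdot\xi^\bot)\xi$. This has modulus at most $3\kappa$.
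\end{proof}

\begin{lemma}\label{lem:Q}
There is a constant $Q$, depending only on $T$, $\mathring P$, $\|\mathring f\|_\infty$, $\|\mathring F\|_{C_b^1}$, and $m$, such that $M\leq Q$ and $P\leq Q$ on $[0,T']$.
\end{lemma}
\begin{proof}
Write $M=M(t)$ and $P=P(t)$. Since $\int_0^{2\pi}(1-c\cos\omega)^{-1}d\omega=2\pi(1-c^2)^{-1/2}$ for $0\leq c<1$, polar coordinates give
\[
\int_{|p|<P}\frac{dp}{p_0\kappa}\leq\frac{2\pi P}\eta,\qquad \int_{|p|<P}\frac{dp}{p_0}\leq2\pi P.
\]
By Lemma \ref{lem:kernel} and $\sigma=s\eta$,
\[
Y\int|I|f\,dp\leq\frac{CP}{\sigma\eta}\Bigl(|G|+\eta|B|+\frac1s\Bigr)\leq CP\,\frac{s\sqrt q+1}{\sigma^2}\leq CP\,\frac{sq+1}{\sigma^2}.
\]
We use this bound where $\sigma>\eps$. Where $\sigma\leq\eps$, we use that Lemma \ref{lem:kernel} and $\kappa^{-1}\leq2p_0^2$ also give
\[
Y\int|I|f\,dp\leq CP^3M\,\frac Ys\leq CM^4\,\frac Ys.
\]
Now \eqref{rep2}, \eqref{F0}, Lemma \ref{lem:energy}, and \eqref{ints} yield
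\[
|F(t,x)|\leq C+CP\ln\frac T\eps+CM^4\sqrt\eps.
\]
Take $\eps=TM^{-8}$. As $M$ and $P$ are nondecreasing, it follows that $M\leq CP\ln M$. From $\ln M\leq\sqrt M$ we get $M\leq CP^2$, and therefore
\[
P'=M\leq CP\ln P.
\]
Thus $(\ln\ln P)'\leq C$, which bounds $P$ and then $M$.
\end{proof}

\subsection{Existence of classical solutions}
\subsubsection{The iteration scheme}
Let $\|U\|_V\leq m$, and let $Q\geq\|\mathring F\|_\infty$ be as in Lemma \ref{lem:Q}. Fix $\chi\in C_c^\infty(\R^3;\R^3)$ with $\chi(w)=w$ for $|w|\leq Q+1$. Given a field $H\in C_b^2([0,T]\times\R^2;\R^3)$, we put $K=K_{\chi(H)}$ and solve in turn the two linear problems
\begin{equation}\label{iter}
Df+K\cdot\partial_pf=0,\quad f(0)=\mathring f;\qquad \partial_tF-\A F=-(j_f+U,0),\quad F(0)=\mathring F.
\end{equation}
From now on, constants may also depend on $\|\mathring f\|_{C_b^2}$ and $\|\mathring F\|_{C_b^3}$. By $\partial^2$ we denote all second derivatives, including those in time.

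\begin{lemma}\label{lem:iter}
The functions $f$ and $F$ are of class $C_b^2$. They satisfy $|f|+|F|\leq C$, and $f=0$ if $|x|\geq R+T$ or $|p|\geq C$. Moreover:
\begin{enumerate}[i)]
\item We have
\[
\ln\bigl(2+\|\partial_{x,p}f(t)\|_\infty\bigr)+\|\partial_{t,x}F(t)\|_\infty\leq C+C\int_0^t\|\partial_{t,x}H(\tau)\|_\infty\,d\tau.
\]
\item If $\|H\|_{C_b^1}\leq A$, then
\[
\|\partial^2f(t)\|_\infty+\|\partial^2F(t)\|_\infty\leq C(A)\Bigl(1+\int_0^t\|\partial^2H(\tau)\|_\infty\,d\tau\Bigr).
\]
\item Let $(\widetilde f,\widetilde F)$ belong to $(\widetilde H,\widetilde U)$, where $\|\widetilde U\|_V\leq m$ and $\|H\|_{C_b^2},\|\widetilde H\|_{C_b^2}\leq A$. Then
\[
\|(f-\widetilde f,F-\widetilde F)(t)\|_{C_b^1}\leq C(A)\Bigl(\|U-\widetilde U\|_V+\int_0^t\|(H-\widetilde H)(\tau)\|_{C_b^1}\,d\tau\Bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The vector field $(v,K)$ is of class $C^2$ and divergence free, and $|K|+|\partial_pK|\leq C$. With its flow $Z(\tau,t,\cdot)$ we have $f(t)=\mathring f\circ Z(0,t,\cdot)$, which gives the first assertions about $f$. Lemma \ref{lem:rep} applies. Letting $x$-derivatives in \eqref{rep} fall on $Kf$ and $f$ and using \eqref{symb}, we obtain
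\begin{equation}\label{Fk}
\|\partial_x^k(F-F^0)(t)\|_\infty\leq C\int_0^t\bigl(\|\partial_x^k(Kf)(\tau)\|_\infty+\|\partial_x^kf(\tau)\|_\infty\bigr)d\tau,\qquad k=0,1,2,
\end{equation}
and these derivatives are continuous. Here and below, time derivatives are expressed by the other derivatives through \eqref{iter}. In particular, $F\in C_b^2$ and $|F|\leq C$.

i) Let $n(t)=2+\sup_{\tau\leq t}\|\partial_{x,p}f(\tau)\|_\infty$ and $\nu(t)=1+\int_0^t\|\partial_{t,x}H(\tau)\|_\infty d\tau$. The variational equation for $Z$ gives $\ln n(t)\leq C\nu(t)$. It remains to bound the two terms of $\partial_{x_i}(F-F^0)$ in \eqref{rep} by $C\nu(t)$.

The first term has the form $\int(bY)\star\partial_{x_i}(Kf)\,dp$ with $b$ of order $0$. Apply Lemma \ref{lem:div}, insert
\[
D(Kf)=f\,DK-K\divg_p(Kf),
\]
and integrate the divergence by parts in $p$. Only symbols of order at most $1$ occur, no derivative of $f$ remains, and $|DK|\leq C|\partial_{t,x}H|$. By \eqref{symb}, this term is at most $C\nu(t)$.

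The second term has the form $\int(bY)\star\partial_{x_i}f\,dp$ with $b$ of order $1$. Let $\eps=Tn(t)^{-2}$. By \eqref{ints}, the part with $Y-Y_\eps$ is at most $C\sqrt\eps\,n(t)\leq C$. To the part with $Y_\eps$ we apply Lemma \ref{lem:div}. After $Df=-\divg_p(Kf)$ has been integrated by parts in $p$, the first and third terms there are bounded by \eqref{symb}. The middle term has a symbol of order $2$, so it is at most $C\int_{\eps/2}^Tds/s\leq C\ln n(t)\leq C\nu(t)$.

ii) Now the first derivatives of $K$, $Z$, and $f$ are bounded by $C(A)$, and $|\partial_{x,p}^2K|\leq C(A)(1+|\partial^2H|)$. The second variational equation for $Z$ gives the bound on $\partial^2_{x,p}f$. Then \eqref{Fk} and \eqref{F0} give the bound on $\partial_x^2F$.

iii) The difference $g=f-\widetilde f$ satisfies
\[
g(t)=-\int_0^t\bigl((K-\widetilde K)\cdot\partial_p\widetilde f\,\bigr)\bigl(\tau,Z(\tau,t,\cdot)\bigr)\,d\tau.
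\]
By i) and ii), $\|\widetilde f\|_{C_b^2}\leq C(A)$. Hence $\|g(t)\|_{C_b^1}\leq C(A)\int_0^t\|(H-\widetilde H)(\tau)\|_{C_b^1}d\tau$. For the fields, subtract the two representations \eqref{rep} and estimate as in \eqref{Fk} and \eqref{F0} with $k\leq1$.
\end{proof}

\begin{theorem}\label{thm:ex}
Let the data be as in Section \ref{sec:data}, and let $U\in V$ with $\|U\|_V\leq m$. Then \eqref{CVM} has a solution $(f,F)$ on $[0,T]$ with the following properties.
\begin{enumerate}[i)]
\item It is of class $C^2$.
\item We have $f=0$ if $|x|\geq R+T$ or $|p|\geq Q$, where $Q$ depends only on $T$, $\mathring P$, $\|\mathring f\|_\infty$, $\|\mathring F\|_{C_b^1}$, and $m$.
\item If $\mathring F=0$ for $|x|\geq\widetilde R$, then $F=0$ for $|x|\geq\max\{\widetilde R,L,R\}+T$.
\item Its $C_b^2$ norm is bounded in terms of $T$, $\mathring P$, $\|\mathring f\|_{C_b^2}$, $\|\mathring F\|_{C_b^3}$, and $m$.
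\end{enumerate}
\end{theorem}
\begin{proof}
Let $F_0=0$, and let $(f_{k+1},F_{k+1})$ solve \eqref{iter} with $H=F_k$. By Lemma \ref{lem:iter} i) and induction, $\|\partial_{t,x}F_k(t)\|_\infty\leq C\exp(Ct)$. In the same way, part ii) then bounds $(f_k,F_k)$ in $C_b^2$. Part iii) gives
\[
\|(f_{k+1}-f_k,F_{k+1}-F_k)(t)\|_{C_b^1}\leq C\frac{(Ct)^k}{k!},\qquad k\geq1,
\]
and by \eqref{iter} the time derivatives converge uniformly as well. The limit $(f,F)\in C_b^1\cap W^{2,\infty}$ solves \eqref{iter} with $H=F$.

Let $T'\in(0,T]$ be maximal with $|F|\leq Q+1$ on $[0,T']$. On this interval $\chi(F)=F$, so $(f,F)$ solves \eqref{CVM}, and Lemma \ref{lem:Q} gives $|F|\leq Q$. Since $\|F(t)\|_\infty$ is continuous, $T'=T$. This proves existence and ii). Finite speed of propagation gives iii), since $j_f(t,x)=0$ for $|x|\geq R+t$.

Finally, differentiate \eqref{rep} twice in $x$ in the sense of distributions. Then $\partial_x^2(F-F^0)$ is the $p$-integral of convolutions of the bounded functions $\partial_x^2(Kf)$ and $\partial_x^2f$ with kernels that are integrable in $(s,y,p)$ over $0<s<T$, $|p|\leq Q$. Translations are continuous in $L^1$, so $\partial_x^2F$ is continuous. By the Maxwell equations, so are $\partial_t\partial_xF$ and $\partial_t^2F$. Hence $F\in C^2$, and the flow and $f$ are of class $C^2$ too. The bound iv) is inherited from the iterates.
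\end{proof}

\begin{remark}\label{rem:loss}
In iv), the norm $\|\mathring F\|_{C_b^3}$ cannot be replaced by $\|\mathring F\|_{C_b^2}$. Take $\mathring f=0$, $U=0$, $\mathring E=0$, and $\mathring B=k^{-2}\zeta(|x|)\cos(k(T-|x|))$, where $\zeta\in C_c^\infty(0,\infty)$ and $\zeta(T)=1$. These data are bounded in $C_b^2$ as $k\to\infty$. But \eqref{poisson} gives
\[
\Delta B(T,0)=-\frac kT\int_0^T\frac{r^2\zeta(r)\sin(k(T-r))}{\sqrt{T^2-r^2}}\,dr+O(1),
\]
whose modulus grows like $\sqrt k$ because of the singularity at $r=T$.
\end{remark}

\subsubsection{Uniqueness}
Let $(f,F)$ be the solution just constructed. We consider the linearized system
\begin{equation}\tag{LVM}\label{LVM}
\left.\begin{aligned}
Dg+K_F\cdot\partial_pg+K_H\cdot\partial_pf&=\alpha,\\
\partial_tH-\A H&=-(j_g+\delta U,0),\\
(g,H)(0)&=0,
\end{aligned}\right\}
\end{equation}
where $\alpha\in L^1(0,T;L^2)$ and $\delta U\in V$. By a solution we mean a compactly supported Lipschitz pair $(g,H)$ that satisfies the equations almost everywhere.

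\begin{lemma}\label{lem:L2}
If $(g,H)$ solves \eqref{LVM} and $f=g=0$ for $|p|\geq r$, then
\[
\|(g,H)(t)\|_{L^2}\leq C(T,r,\|\partial_pf\|_\infty)\int_0^t\bigl(\|\alpha(\tau)\|_{L^2}+\|\delta U(\tau)\|_{L^2}\bigr)d\tau.
\]
\end{lemma}
\begin{proof}
Multiply the equations by $g$ and $H$ and integrate. The transport terms and $\A$ drop out by skew-symmetry. The support condition gives $\|K_H\cdot\partial_pf\|_{L^2}\leq C\|H\|_{L^2}$ and $\|j_g\|_{L^2}\leq C\|g\|_{L^2}$. So $\nu=\|(g,H)\|_{L^2}$ satisfies $\frac12(\nu^2)'\leq C\nu^2+\nu(\|\alpha\|_{L^2}+\|\delta U\|_{L^2})$, and Gronwall's lemma applies.
\end{proof}

\begin{theorem}\label{thm:uniq}
The solution of Theorem \ref{thm:ex} is the only locally Lipschitz pair with compactly supported density that solves \eqref{CVM} almost everywhere. In particular, it is the only $C^1$ solution.
\end{theorem}
\begin{proof}
Let $(f+g,F+H)$ be another such pair. By finite speed of propagation, $H$ has compact support. So $(g,H)$ solves \eqref{LVM} with $\delta U=0$ and $\alpha=-K_H\cdot\partial_pg$. Since $\|\alpha\|_{L^2}\leq C\|H\|_{L^2}$, Lemma \ref{lem:L2} and Gronwall's lemma give $(g,H)=0$. The density of a $C^1$ solution has compact support, because characteristics have speed less than one and the field is locally bounded.
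\end{proof}

\section{The control-to-state operator}\label{sec:S}
For the rest of the paper we fix the data and assume, as in \cite{W}, that $\mathring F$ has compact support. Let $S(U)=(f,F)$ be the solution with control $U$. By Theorem \ref{thm:ex}, $S$ maps each bounded subset of $V$ to a bounded set of $C_b^2$ functions with a common compact support. The constants below are uniform on bounded sets of controls.

\subsection{Lipschitz continuity}
\begin{lemma}\label{lem:lip}
On bounded subsets of $V$ we have $\|S(U)-S(\widetilde U)\|_{C_b^1}\leq C\|U-\widetilde U\|_V$.
\end{lemma}
\begin{proof}
With a common $\chi$, the two states solve \eqref{iter} with $H=F$ and $\widetilde H=\widetilde F$. Apply Lemma \ref{lem:iter} iii) and Gronwall's lemma, and use the equations for the time derivatives.
\end{proof}

\subsection{Differentiability}
Let $W=C([0,T];L^2(\R^4)\times L^2(\R^2;\R^3))$.

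\begin{theorem}\label{thm:diff}
The map $S\colon V\to W$ is Fr\'echet differentiable with locally Lipschitz derivative, and $S'(U)\delta U=(\delta f,\delta F)$ is the unique solution of \eqref{LVM} with $\alpha=0$. The map $U\mapsto\rho_f$ has the same regularity with values in $C([0,T];L^2)$ or in $C([0,T];L^1)$, and its derivative is $\delta U\mapsto\rho_{\delta f}$.
\end{theorem}
\begin{proof}
For $0<\vartheta\leq1$, the quotient $(g_\vartheta,H_\vartheta)=(S(U+\vartheta\,\delta U)-S(U))/\vartheta$ solves \eqref{LVM} with
\[
\alpha=-\vartheta K_{H_\vartheta}\cdot\partial_pg_\vartheta.
\]
By Lemma \ref{lem:lip}, its $C_b^1$ norm is at most $C\|\delta U\|_V$. For small $\vartheta$, its support lies in a compact set that is determined by a bound on $\|U\|_V$. So along a sequence $\vartheta\to0$ it converges, uniformly and weakly-$*$ in $W^{1,\infty}$, to a solution of \eqref{LVM} with $\alpha=0$. By Lemma \ref{lem:L2}, this solution is unique and defines a bounded linear map $S'(U)\colon V\to W$.

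The remainder $\mathcal R(U,\delta U)=S(U+\delta U)-S(U)-S'(U)\delta U$ solves \eqref{LVM} without external current and with $\alpha=-K_{H_1}\cdot\partial_pg_1$. Lemmas \ref{lem:L2} and \ref{lem:lip} give
\[
\|\mathcal R(U,\delta U)\|_W\leq C\|\delta U\|_V^2,
\]
which proves differentiability. Next, for $U_1,U_2\in V$,
\[
\bigl(S'(U+U_1)-S'(U)\bigr)U_2=\mathcal R(U,U_1+U_2)-\mathcal R(U,U_1)-\mathcal R(U+U_1,U_2).
\]
Taking the supremum over $\|U_2\|_V=\|U_1\|_V$, we find $\|S'(U+U_1)-S'(U)\|\leq C\|U_1\|_V$.

The assertions about $\rho_f$ follow because the linear map $g\mapsto\rho_g$ is bounded from $L^2$ to $L^1\cap L^2$ on functions supported in a fixed compact set.
\end{proof}

\section{Optimal control problem}\label{sec:opt}
\subsection{General problem}
\begin{lemma}\label{lem:comp}
Let $(U_k)$ be bounded in $V$ and converge to $U\in V$ in the sense of distributions. Then $S(U_k)\to S(U)$ in $C_b^1$ and in $H^1$, and all supports lie in one compact set.
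\end{lemma}
\begin{proof}
By Theorem \ref{thm:ex} and the Arzel\`a-Ascoli theorem, every subsequence has a further subsequence that converges in this way. Its limit solves \eqref{CVM} with control $U$, so it equals $S(U)$ by Theorem \ref{thm:uniq}.
\end{proof}

Fix $2<\gamma<\infty$, and let $\mathcal U$ be the space of all $U\in H^2(0,T;W^{5,\gamma}(\R^2;\R^2))$ that vanish for $|x|\geq L$. It is reflexive and continuously embedded in $V$.

\begin{theorem}\label{thm:GP}
Let $\Phi(f,F,U)\in\R\cup\{\infty\}$ be defined for $(f,F)\in C^2\cap H^1$ and $U\in\mathcal U$. Assume that $\Phi\to\infty$ as $\|U\|_{\mathcal U}\to\infty$, uniformly in $(f,F)$, and that $\Phi$ is sequentially weakly lower semicontinuous in $H^1\times\mathcal U$. Then $U\mapsto\Phi(S(U),U)$ has a minimizer in $\mathcal U$.
\end{theorem}
\begin{proof}
We may assume that the infimum is not $+\infty$. A minimizing sequence is then bounded in $\mathcal U$ and has a weakly convergent subsequence. Its limit is a minimizer by Lemma \ref{lem:comp} and lower semicontinuity.
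\end{proof}

\subsection{Control by finitely many coils}
\subsubsection{Formulation and existence of minimizers}
Let $z_1,\dots,z_N\in C_b^6(\R^2;\R^2)$ be nonzero and vanish for $|x|\geq L$. Let $\rho_d\in L^2([0,T]\times\R^2)$ and $\beta,\beta_1,\beta_2>0$. On $X=H^2(0,T)^N$ we use the equivalent scalar product
\[
\langle u,w\rangle_X=\sum_{j=1}^N\|z_j\|_{L^2}^2\int_0^T\bigl(u_jw_j+\beta_1u_j'w_j'+\beta_2u_j''w_j''\bigr)dt.
\]
For $u\in X$ put $(f,F)=S(\sum_ju_jz_j)$. The problem is
\begin{equation}\tag{P}\label{P}
\text{minimize}\quad J(u)=\frac12\|\rho_f-\rho_d\|_{L^2}^2+\frac\beta2\|u\|_X^2\quad\text{subject to}\quad|u_j|\leq1,\ j=1,\dots,N.
\end{equation}

\begin{theorem}\label{thm:P}
Problem \eqref{P} has a minimizer. The maps $u\mapsto(f,F)\in W$, $u\mapsto\rho_f\in C([0,T];L^1\cap L^2)$, and $J$ are continuously differentiable on $X$, and
\begin{equation}\label{Jprime}
J'(u)\delta u=\langle\rho_f-\rho_d,\rho_{\delta f}\rangle_{L^2}+\beta\langle u,\delta u\rangle_X,
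\end{equation}
where $(\delta f,\delta F)$ solves \eqref{LVM} with $\alpha=0$ and $\delta U=\sum_j\delta u_jz_j$.
\end{theorem}
\begin{proof}
The linear map $u\mapsto\sum_ju_jz_j$ is bounded from $X$ to $V$. So Theorem \ref{thm:diff} and the chain rule give the differentiability and \eqref{Jprime}. A minimizing sequence is bounded in $X$, and the admissible set is closed and convex. Hence a subsequence converges weakly to an admissible $u$. Along it, the first term of $J$ converges by Lemma \ref{lem:comp}, and the second is weakly lower semicontinuous.
\end{proof}

\subsubsection{Optimality conditions}
\begin{theorem}\label{thm:KKT}
Let $u$ be a local minimizer of \eqref{P}. Then there are finite nonnegative Borel measures $\lambda_j^\pm$ on $[0,T]$ such that $\lambda_j^+(1-u_j)=\lambda_j^-(1+u_j)=0$ and
\[
J'(u)\delta u=\sum_{j=1}^N(\lambda_j^--\lambda_j^+)(\delta u_j)\qquad\text{for all }\delta u\in X.
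\]
\end{theorem}
\begin{proof}
Write $J'(u)\delta u=\sum_j\ell_j(\delta u_j)$. Since $H^2(0,T)$ is an algebra, we can define
\[
\lambda_j^+(w)=-\tfrac12\ell_j\bigl((1+u_j)w\bigr),\qquad \lambda_j^-(w)=\tfrac12\ell_j\bigl((1-u_j)w\bigr),\qquad w\in H^2(0,T).
\]
Then $\lambda_j^--\lambda_j^+=\ell_j$. If $w\geq0$ and $\vartheta>0$ is small, both $u_j-\vartheta(1+u_j)w$ and $u_j+\vartheta(1-u_j)w$ take values in $[-1,1]$. Minimality thus gives $\lambda_j^\pm(w)\geq0$. It follows that $|\lambda_j^\pm(w)|\leq\lambda_j^\pm(1)\|w\|_\infty$ for all $w$. So the $\lambda_j^\pm$ extend by density to nonnegative functionals on $C([0,T])$, that is, to measures. Finally, the numbers $\lambda_j^+(1-u_j)$ and $\lambda_j^-(1+u_j)$ are nonnegative and, by definition, add up to zero.
\end{proof}

\subsubsection{Adjoint equation}
For $g(t,x,p)\in\R$ and $h(t,x)=(h_E,h_B)\in\R^2\times\R$, the adjoint system is
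\begin{equation}\tag{Ad}\label{Ad}
\left.\begin{aligned}
Dg+K_F\cdot\partial_pg&=\psi_h:=4\pi(v\cdot h_E+\rho_f-\rho_d),\\
\partial_th-\A h&=\mu_g:=\int g\,(\partial_pf,\,-v^\bot\cdot\partial_pf)\,dp,\\
(g,h)(T)&=0.
\end{aligned}\right\}
\end{equation}
Since $\rho_d$ is only in $L^2$, we understand it in the mild form
\[
g(t)=-\int_t^T\psi_h\bigl(\tau,Z(\tau,t,\cdot)\bigr)d\tau,\qquad h(t)=-\int_t^T\exp\bigl((t-\tau)\A\bigr)\mu_g(\tau)\,d\tau,
\]
where $Z$ is the flow of $(v,K_F)$.

\begin{theorem}\label{thm:adj}
For each $u\in X$, system \eqref{Ad} has exactly one mild solution with $h\in C([0,T];L^2)$, and
\[
J'(u)\delta u=\sum_{j=1}^N\int_0^T\delta u_j\int z_j\cdot h_E\,dx\,dt+\beta\langle u,\delta u\rangle_X.
\]
\end{theorem}
\begin{proof}
Define $g$ in terms of $h$ by the first formula. The flow preserves measure and changes $|p|$ by a bounded amount. Hence, for every $r>0$,
\[
\|g(t)\|_{L^2(\{|p|\leq r\})}\leq C(r)\int_t^T\bigl(\|h(\tau)\|_{L^2}+\|(\rho_f-\rho_d)(\tau)\|_{L^2}\bigr)d\tau.
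\]
Moreover, $\|\mu_g(t)\|_{L^2}\leq C\|g(t)\|_{L^2(\{|p|\leq Q\})}$. So the second formula is a linear Volterra equation for $h\in C([0,T];L^2)$, and Picard iteration gives its unique solution.

A mild solution is a weak solution. By density, it may be tested with the pair $(\delta f,\delta F)$ from \eqref{Jprime}, which is Lipschitz, has compact support, and vanishes at $t=0$. With \eqref{LVM} this gives
\[
0=\langle\psi_h,\delta f\rangle-\langle g,K_{\delta F}\cdot\partial_pf\rangle+\langle\mu_g,\delta F\rangle-\langle h_E,j_{\delta f}+\delta U\rangle,
\]
where the brackets are $L^2$ products in all variables. The two middle terms cancel, and so do the terms that pair $h_E$ with $\delta f$. What remains is $\langle\rho_f-\rho_d,\rho_{\delta f}\rangle=\langle h_E,\delta U\rangle$. Inserting this into \eqref{Jprime} completes the proof.
\end{proof}

\end{document}
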